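# Regressions Survive Model Collapse in Every Gaussian Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian model that is repeatedly refitted to its own samples collapses to a point. Its mean still converges, because the noise that drives it dies out. We ask whether the relations *between* features survive as well, although their covariates collapse together with their noise. We study the symmetric binary Gaussian mixture whose covariance is a Bayesian network on an arbitrary directed acyclic graph. For any normalization of the residual variances, an edge coefficient converges if and only if a maximum-flow condition holds. Otherwise it diverges in probability with a random sign. Our main finding is that maximum likelihood meets this condition on every edge of every graph, at every sample size for which it is defined. Consequently, every downstream regression has almost surely bounded risk. A second flow condition decides whether its predictor converges or moves forever among finitely many instrumental-variable solutions. The model's own classifier can still fail: it tends to random guessing exactly when the class means agree on all vertices of largest in-degree and on their parents. Finally, we prove sharp large-sample moment bounds that are uniform over graphs and parameters. The complete graph attains them, with a Cauchy law for the coefficients and a $t_4$ law for the mean.

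## 1 Introduction

Generative models trained on their own outputs tend to lose variability. In Gaussian models this *model collapse* is total, in that the fitted covariance tends to zero (Shumailov et al., 2024; Alemohammad et al., 2024; Bertrand et al., 2024).

Anonymous (2027) observed that prediction can outlast this collapse. In the symmetric binary Gaussian mixture model (GMM), iterative maximum likelihood estimation (MLE) produces a convergent mean, and a ridge-regularized classifier stays better than chance. The mean is the coefficient of a regression of the features on the label. The noise of that regression vanishes, while its covariate, the label, keeps unit variance forever.

A regression of one feature on others has no such protection. Its estimation error in one generation has the order of the residual standard deviation divided by the smallest standard deviation of the covariates, and both tend to zero. The outcome of this race is especially unclear in a Bayesian network, which generates each variable by a regression on its parents, as is common for synthetic tabular data (Nowok et al., 2016). The noise at a vertex collapses faster when the vertex has more parents. A child may therefore keep its noise long after all of its parents have lost theirs. Which regressions survive, and how does the answer depend on the graph?

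Our contributions are the following.

- **Every edge survives under MLE.** Section 3 gives a necessary and sufficient condition for an edge coefficient to converge. Small changes to the estimator can violate it, but MLE never does.
- **All downstream regressions stay bounded.** Section 4.1 determines which of them converge and identifies the limit law of the others.
- **Classification can collapse completely.** Section 4.2 characterizes when this happens. It can happen at any signal-to-noise ratio.
- **The complete graph is the worst case.** Section 5 proves sharp large-sample moment bounds on the terminal errors, uniformly over graphs and true parameters.

### 1.1 Related work

**Gaussian model collapse.** The closest work is Anonymous (2027), whose model is our complete graph. It studies the terminal mean and the regularized classifier, and it does not treat regression, the unregularized classifier or structured covariances. Suresh et al. (2024) obtain collapse rates in one dimension. Turgeman & Tirer (2026) characterize consistency when fresh real data are added.

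**Recursive regression.** Dohmatob et al. (2024) and Zhang & Chen (2026) study regression on synthetic responses with a fixed covariate law and prescribed noise levels, so the race above does not arise. Wu et al. (2026) relate collapse to a graph whose vertices are interacting models. Our vertices are the variables of one model.

**Tools.** Path systems describe ranks in Gaussian graphical models (Sullivant et al., 2010), and our first criterion resembles the instrumental sets of Brito & Pearl (2002). The averaging formula in Appendix C.1 goes back to Jacobi; see Ben-Tal & Teboulle (1990). The extremal laws come from perpetuities of the kind solved by Dufresne (1990) and Chamayou & Letac (1991). Our comparison with them is in the spirit of Hajek (1985).

## 2 Problem formulation

Let $G$ be a directed acyclic graph on $[d]$, numbered so that $i\to j$ implies $i<j$. Vertex $j$ has parent set $P_j$, in-degree $p_j=|P_j|$, coefficients $\beta_j=(\beta_{ji})_{i\in P_j}$ and residual variance $\omega_j>0$. Vectors are extended by zeros when needed. Put
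$$B=(\beta_{ji}),\qquad H=(I-B)^{-1},\qquad D=\operatorname{diag}(\omega_j),\qquad \Sigma=HDH^\top .$$
The model is
$$Y\sim\operatorname{Unif}\{\pm1\},\qquad X\mid Y\sim\mathcal N_d(Y\mu,\Sigma).$$
The empty graph gives naive Bayes, and the complete graph leaves $\Sigma$ unrestricted. True parameters carry a star and are otherwise arbitrary.

For vertex sets $J$ and $A$, let $\rho(J,A)$ be the largest number of vertex-disjoint directed paths from $J$ to $A$. Paths of length zero are allowed.

### 2.1 The discard workflow

Fix $n\ge\max_jp_j+2$ and divisors $c_1,\dots,c_d>0$.

**Algorithm 1.** Start at the true parameters. For $t=0,1,\dots$:

1. Draw $n$ samples $(X^i,Y^i)$ from the current model and set $Z^i=Y^iX^i$.
2. Set $\mu(t+1)=\bar Z$ and $S=S(t)=\sum_i(Z^i-\bar Z)(Z^i-\bar Z)^\top$.
3. For each $j$, with $P=P_j$, set
$$\beta_j(t+1)=S_{PP}^{-1}S_{Pj},\qquad \omega_j(t+1)=\frac{S_{jj}-S_{jP}S_{PP}^{-1}S_{Pj}}{c_j}.$$

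MLE is the choice $c_j=n$ for all $j$.

### 2.2 Downstream risks

A regression task consists of a nonempty set $A$ and a target $y\notin A$. The fitted conditional mean of $X_y$ given $(Y,X_A)$ has slope
$$b(t)=\Sigma_{AA}(t)^{-1}\Sigma_{Ay}(t).$$
With $u=e_y-b(t)$, its mean squared error on real data is
$$\mathcal L_{y|A}(t)=u^\top\Sigma^\star u+\{u^\top(\mu(t)-\mu^\star)\}^2. \tag{2.1}$$
The Bayes classifier of the fitted model is $\operatorname{sign}(w(t)^\top x)$, where $w(t)=\Sigma(t)^{-1}\mu(t)$. Its error on real data is
$$\mathcal R(t)=\Phi\Big(-w(t)^\top\mu^\star\big/\sqrt{w(t)^\top\Sigma^\star w(t)}\Big), \tag{2.2}$$
where $\Phi$ is the standard normal distribution function.

## 3 Collapse of the network and survival of its edges

### 3.1 Transition law

The dynamics become simple when we reveal the entire history of one vertex at a time.

**Proposition 3.1.** *The chain can be realized with increasing σ-fields $\mathcal G_0\subseteq\dots\subseteq\mathcal G_d$ such that the whole paths of $\beta_k$ and $\omega_k$ for $k\le j$, and of $S_{[j][j]}$, are $\mathcal G_j$-measurable, and the following hold.*

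*(i) With $P=P_j$,*
$$\beta_j(t+1)=\beta_j(t)+\sqrt{\omega_j(t)}\,S_{PP}(t)^{-1/2}g_j(t),\qquad \omega_j(t+1)=\omega_j(t)\chi_j(t)/c_j .$$
*Given $\mathcal G_{j-1}$, the variables $g_j(t)\sim\mathcal N(0,I)$ and $\chi_j(t)\sim\chi^2_{n-1-p_j}$, $t\ge0$, are all independent.*

*(ii) Given $\mathcal G_d$, the increments of $\mu$ are independent with laws $\mathcal N(0,\Sigma(t)/n)$.*

In particular,
$$\log\omega_j(t)=\log\omega_j^\star-\lambda_jt+W_j(t),\qquad \lambda_j=\log c_j-\mathbb E\log\chi^2_{n-1-p_j},$$
where the $W_j$ are independent centered random walks with finite positive step variance. Under MLE, $\lambda_j=\ell(p_j)$, where
$$\ell(p)=\log n-\mathbb E\log\chi^2_{n-1-p}$$
is positive and strictly increasing in $p$. The proofs for this section are in Appendix B.

### 3.2 A flow criterion for each edge

Let $L_j=\{k:\lambda_k<\lambda_j\}$ be the set of vertices whose noise outlasts that of $j$.

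**Theorem 3.1 (Edge criterion).** *For any divisors and any edge $i\to j$, the following dichotomy holds.*

*(i) If $\rho(L_j,P_j)>\rho(L_j,P_j\setminus\{i\})$, then $\beta_{ji}(t)$ converges almost surely to a finite limit.*

*(ii) Otherwise, $|\beta_{ji}(t)|\to\infty$ in probability and $\mathbb P\{\beta_{ji}(t)>0\}\to1/2$.*

*If all $\lambda_k$ are positive, then almost surely $\Sigma(t)\to0$ exponentially fast and $\mu(t)$ converges.*

Thus an edge survives exactly when its coefficient is generically identified by using the slower noises as instruments. The theorem allows coefficients upstream of $j$ to diverge, and it covers ties between rates.

Under MLE, $L_j$ consists of the vertices with fewer parents than $j$. There are always enough of them in the right places.

**Lemma 3.1.** *In every directed acyclic graph, every vertex set $A$ satisfies $\rho(\{k:p_k<|A|\},A)=|A|$.*

**Theorem 3.2 (Survival under MLE).** *Under MLE, for every graph, every true parameter and every $n\ge\max_jp_j+2$, almost surely*
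$$\Sigma(t)\to0,\qquad \mu(t)\to\mu(\infty),\qquad B(t)\to B(\infty).$$
*The limiting edge coefficients have a joint density.*

From now on we consider MLE unless stated otherwise.

### 3.3 Collapse rates of the marginals

Call $J$ a *basis for $A$* if $|J|=|A|=\rho(J,A)$. Call it *cheapest* if it minimizes $\sum_{k\in J}p_k$ among these bases.

**Proposition 3.2.** *Let $q_1\le\dots\le q_{|A|}$ be the in-degrees in a cheapest basis for $A$. Almost surely, the $r$-th largest eigenvalue of $\Sigma_{AA}(t)$ is $\exp\{-\ell(q_r)t+o(t)\}$. Moreover $q_r\le r-1$, with equality for the complete graph.*

For the complete graph, these are the exponents of Gaussian matrix products (Newman, 1986). No marginal of any other network has faster rates.

## 4 Which downstream predictions survive?

### 4.1 Regression

For a basis $J$ for $A$, define $b^J$ by
$$(b^J)^\top H_{AJ}(\infty)=H_{yJ}(\infty).$$
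This system has a unique solution almost surely, by Theorem 3.2 and Lemma A.2. It is the instrumental-variable slope whose instruments are the noises at $J$.

Let $U$ be the union of the cheapest bases for $A$. Given an ordering of the vertices, the *greedy basis* is built by scanning them and keeping each one that increases $\rho(\cdot,A)$.

**Theorem 4.1.** *For every regression task, the following hold.*

*(i) Almost surely, the distance from $b(t)$ to the convex hull of $\{b^J:J\text{ cheapest}\}$ tends to zero, and each of these $b^J$ is a limit point. In particular, $\sup_t\mathcal L_{y|A}(t)<\infty$ almost surely.*

*(ii) If $\rho(U,A\cup\{y\})=|A|$, then $b(t)$ converges almost surely. Otherwise it almost surely fails to converge.*

*(iii) In both cases $b(t)\Rightarrow b^{\mathbf J}$. Here $\mathbf J$ is the greedy basis for the order of increasing in-degree, with ties broken uniformly at random and independently of $B(\infty)$.*

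The criterion in (ii) takes $O(d)$ maximum-flow computations. Indeed, $k\in U$ if and only if adding $k$ to $\{i:p_i<p_k\}$ increases $\rho(\cdot,A)$. See Appendix C.1 for the proofs.

### 4.2 Classification

Let $\mathcal M$ be the set of vertices of largest in-degree, and let $u_j=e_j-\beta_j(\infty)$. Define $\Psi=2\Phi-1$ and
$$a_j=u_j^\top\mu^\star,\qquad s_j^2=\frac1n\sum_{t\ge0}u_j^\top\Sigma(t)u_j,\qquad \tau_j^2=u_j^\top\Sigma^\star u_j .$$

**Theorem 4.2.** *We have*
$$\lim_{t\to\infty}\mathbb E\mathcal R(t)=\frac12-\frac1{2|\mathcal M|}\sum_{j\in\mathcal M}\mathbb E\big[\Psi(|a_j|/s_j)\,\Psi(|a_j|/\tau_j)\big].$$
*The limit equals $1/2$ if and only if $\mu^\star$ vanishes on $P_j\cup\{j\}$ for every $j\in\mathcal M$. In that case $\mathcal R(t)\to1/2$ almost surely.*

The classifier ends up reading only the most heavily parametrized regressions, whether or not they carry any signal. For the complete graph and $\mu^\star\ne0$, the theorem shows that regularization is not needed to beat chance. The proof is in Appendix C.2.

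## 5 Large-sample size of the terminal errors

Convergence alone does not say that the limits are close to the truth. For $P=P_j\neq\emptyset$ and nonzero vectors $v$ of the appropriate dimensions, define the standardized errors
$$\mathsf B_j(v)=\frac{v^\top(\beta_j(\infty)-\beta_j^\star)}{\sqrt{\omega_j^\star\,v^\top(\Sigma^\star_{PP})^{-1}v}},\qquad \mathsf M(v)=\frac{v^\top(\mu(\infty)-\mu^\star)}{\sqrt{v^\top\Sigma^\star v}}.$$
Let $N$ be standard normal, and let $\Gamma_\alpha$ be an independent gamma variable with shape $\alpha$ and scale one.

**Proposition 5.1.** *For the complete graph and every $n\ge d+1$, each $\mathsf B_j(v)$ is standard Cauchy.*

For the same graph, Theorem 5.1 of Anonymous (2027) gives $\mathsf M(v)\Rightarrow N/\sqrt{\Gamma_2}$ as $n\to\infty$, which is a scaled $t_4$ law. Both laws are extremal.

**Theorem 5.1.** *Fix $d\ge2$. Take suprema over all graphs on $[d]$, all true parameters, and all $j$ and $v$. Then*
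$$\lim_{n\to\infty}\sup\mathbb E|\mathsf B_j(v)|^r=\frac1{\cos(\pi r/2)}\qquad(0<r<1),$$
$$\lim_{n\to\infty}\sup\mathbb E|\mathsf M(v)|^r=\mathbb E\big|N/\sqrt{\Gamma_2}\big|^r\qquad(2\le r<4).$$

The first constant is the $r$-th absolute Cauchy moment. The proof rests on a cancellation. To first order, the bias of the fitted covariance is the same for every graph, while its fluctuation is an orthogonal projection of the unrestricted fluctuation. A supermartingale carries this one-step comparison through infinitely many generations.

**Corollary 5.1.** *There is an absolute constant $K$ such that, for $n\ge n_0(d)$, every graph, every true parameter and every $j$ with $p_j\ge1$,*
$$\mathbb P\big\{\mathcal L_{j|P_j}(\infty)>x\,p_j^2\,\omega_j^\star\big\}\le Kx^{-1/4}\qquad(x>0).$$

Here $\omega_j^\star$ is the Bayes risk of the task. An accurate structural equation therefore remains accurate after complete collapse, with no dependence on any condition number. The proofs are in Appendix D.

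## 6 Examples

**Parents that collapse first.** Let $1,2,3$ be roots, $P_4=P_5=\{1,2,3\}$ and $P_6=\{4,5\}$. Both parents of vertex 6 lose their noise exponentially faster than it does. Its coefficients survive through the paths $1\to4$ and $2\to5$.

**A predictor that never settles.** In the chain $1\to2\to3$, predict $X_2$ from $(X_1,X_3)$. The bases are $\{1,3\}$ and $\{1,2\}$, with slopes $(\beta_{21}(\infty),0)$ and $(0,1/\beta_{32}(\infty))$. The predictor switches forever between using only the left neighbor and using only the right one.

**A classifier that ignores the signal.** Take three vertices, the single edge $2\to3$, and $\mu^\star=(m,0,0)$. Then $\mathcal R(t)\to1/2$ almost surely, however large $m$ is.

**An estimator that loses every edge.** Take the complete graph, $n\ge d+4$, and $c_j=2(n-3-p_j)$. This is twice the divisor that makes $1/\omega_j$ unbiased. With $x=(n-1-p_j)/2\ge2$ and $\psi$ the digamma function,
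$$\lambda_j=\log(2x-2)-\psi(x)>0.$$
This increases in $x$, since $\psi'(x)<1/(x-1)$. No ancestor of $j$ lies in $L_j$, so the covariance collapses and every edge coefficient diverges.

## 7 Discussion

Under iterative MLE, the noise at a vertex with $p$ parents collapses at rate $\ell(p)$, while no set of $p$ variables can become collinear at a rate above $\ell(p-1)$. This margin of one degree of freedom protects every structural equation. Other predictions are exposed to competition between the residual variances, which can make a regression oscillate or a classifier ignore its signal.

We have assumed a fixed graph and fully observed variables. Undirected graphs that are not chordal, latent variables and relearned structures are not covered. We also do not know whether the complete graph is extremal for the moments in Theorem 5.1 at each finite $n$.

## References

- Alemohammad, S., et al. (2024). Self-consuming generative models go MAD. *ICLR*.
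- Anonymous (2027). Generative collapse does not imply discriminative collapse. Submitted to *ICLR 2027*.
- Ben-Tal, A., & Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.
- Bertrand, Q., et al. (2024). On the stability of iterative retraining of generative models on their own data. *ICLR*.
- Brito, C., & Pearl, J. (2002). Generalized instrumental variables. *UAI*.
- Chamayou, J.-F., & Letac, G. (1991). Explicit stationary distributions for compositions of random functions and products of random matrices. *J. Theoret. Probab.* 4.
- Dohmatob, E., Feng, Y., & Kempe, J. (2024). Model collapse demystified: The case of regression. *NeurIPS*.
- Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.*
- Gale, D. (1968). Optimal assignments in an ordered set: An application of matroid theory. *J. Combin. Theory* 4.
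- Hajek, B. (1985). Mean stochastic comparison of diffusions. *Z. Wahrsch. Verw. Gebiete* 68.
- Lindström, B. (1973). On the vector representations of induced matroids. *Bull. London Math. Soc.* 5.
- Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- Newman, C. M. (1986). The distribution of Lyapunov exponents: Exact results for random matrices. *Comm. Math. Phys.* 103.
- Nowok, B., Raab, G. M., & Dibben, C. (2016). synthpop: Bespoke creation of synthetic data in R. *J. Stat. Softw.* 74.
- Shumailov, I., et al. (2024). AI models collapse when trained on recursively generated data. *Nature* 631.
- Sullivant, S., Talaska, K., & Draisma, J. (2010). Trek separation for Gaussian graphical models. *Ann. Statist.* 38.
- Suresh, A. T., Thangaraj, A., & Khandavally, A. N. K. (2024). Rate of model collapse in recursive training. arXiv:2412.17646.
- Turgeman, R., & Tirer, T. (2026). Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259.
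- Wu, Y., Zhou, K., & Su, W. (2026). When does model collapse occur in structured interactive learning? arXiv:2605.20151.
- Zhang, J., & Chen, X. (2026). Screening collapse under recursive synthetic data. arXiv:2610.15617.

## A Preliminaries

**Lemma A.1 (Menger's theorem).** *$\rho(J,A)$ is the smallest size of a vertex set that meets every directed path from $J$ to $A$.*

**Lemma A.2 (Lindström, 1973).** *We always have $\operatorname{rank}H_{AJ}\le\rho(J,A)$. Outside a Lebesgue-null set of edge coefficients, equality holds for all $A$ and $J$.*

Hence $\rho(\cdot,A)$ is the rank function of a matroid, whose bases are the bases for $A$.

**Lemma A.3 (Gale, 1968).** *In a matroid with an ordered ground set, the $r$-th element of the greedy basis comes no later than the $r$-th element of any independent set of size at least $r$.*

It follows that all cheapest bases have the same sorted in-degrees, and that they are exactly the bases minimizing $\sum_{k\in J}\ell(p_k)$.

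**Lemma A.4 (Muirhead, 1982, Section 3.2).** *If $S\sim\mathbb W_p(m,\Sigma)$ is Wishart with $m\ge p$, and $v\neq0$, then $v^\top\Sigma^{-1}v/v^\top S^{-1}v\sim\chi^2_{m-p+1}$.*

In particular, $\|S^{-1}\|\le\operatorname{tr}S^{-1}$ has finite moments of all positive orders below $(m-p+1)/2$.

## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

Given the past, the $Z^i$ are i.i.d. $\mathcal N(\mu(t),\Sigma(t))$. Their mean and scatter matrix are independent. We may therefore drive $\mu$ by a separate Gaussian sequence, which gives (ii), and write
$$S=\mathbb X^\top\mathbb X,\qquad \mathbb X=\mathcal E\,C^\top,\qquad C=H(t)D(t)^{1/2}. \tag{B.1}$$
Here $\mathcal E$ has fresh independent columns $\varepsilon_j(t)\sim\mathcal N(0,I_{n-1})$. Let $\mathcal G_j=\sigma(\varepsilon_k(t):k\le j,\ t\ge0)$. Since $C$ is lower triangular, induction on $t$ shows that the first $j$ columns of $\mathbb X$ and the parameters of the first $j$ vertices are $\mathcal G_j$-measurable.

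Column $j$ of $\mathbb X$ equals $\mathbb X_P\beta_j(t)+\sqrt{\omega_j(t)}\,\varepsilon_j(t)$. The updates in (i) thus hold with $g_j(t)=S_{PP}^{-1/2}\mathbb X_P^\top\varepsilon_j(t)$, and with $\chi_j(t)$ the squared distance from $\varepsilon_j(t)$ to the column space of $\mathbb X_P$. Given $\mathcal G_{j-1}$, these depend on orthogonal components of independent standard Gaussian vectors. ∎

### B.2 Proof of Theorem 3.1

The idea is to compare $\Sigma(t)$ with a network whose coefficients are frozen, even when the actual coefficients diverge.

**Step 1: an envelope for the errors.** For $t\ge1$, let
$$\eta_j(t)=\sqrt t+\sum_{k\le j}\sup_{s\ge1}|W_k(s)|\min\{1,t/s\}.$$
This is nondecreasing in $t$ and dominates $|W_k(t)|$ for $k\le j$. By the strong law, $\eta_j(t)/t$ decreases to zero almost surely. Each supremum is at most $\sum_{r\ge0}2^{1-r}\max_{s\le2^rt}|W_k(s)|$, so Doob's inequality gives $\mathbb E\eta_j(t)=O(\sqrt t)$.

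Write $x(t)\lesssim_j x'(t)$ if $x(t)\le e^{K\eta_j(t)}x'(t)$ for all $t\ge1$ and some almost surely finite $K$. Matrices are compared in the Loewner order, and $\asymp_j$ means comparison in both directions. If $|x(t)|\lesssim_je^{rt}$, then
$$\sum_{s<t}|x(s)|\lesssim_je^{rt}\quad(r\ge0),\qquad \sum_{s\ge t}|x(s)|\lesssim_je^{rt}\quad(r<0). \tag{B.2}$$
The first bound uses monotonicity of $\eta_j$. The second uses $\eta_j(s)\le s\,\eta_j(t)/t$ for $s\ge t$ and a geometric sum.

**Step 2: frozen coefficients.** Adjoin to $\mathcal G_j$ auxiliary independent standard Gaussian vectors $g_k'\in\mathbb R^{P_k}$ for $k\le j$. We construct $\mathcal G_j$-measurable vectors $\tilde\beta_1,\dots,\tilde\beta_j$ with a joint density. With $\tilde H=(I-\tilde B)^{-1}$ and $\tilde\Sigma(t)=\tilde HD(t)\tilde H^\top$, they will satisfy
$$\Sigma_{[j][j]}(t)\asymp_j\tilde\Sigma_{[j][j]}(t). \tag{B.3}$$
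Suppose this is done for $j-1$. If $P=P_j$ is empty, the extension is immediate, so assume that it is not.

Each matrix $\Sigma_{PP}(t)^{-1/2}S_{PP}(t)\Sigma_{PP}(t)^{-1/2}$ is standard Wishart. By Lemma A.4 and the Borel–Cantelli lemma, its norm, the norm of its inverse, and $\|g_j(t)\|$ are eventually at most $e^{\sqrt t}$. Hence
$$S_{PP}(t)\asymp_{j-1}\tilde\Sigma_{PP}(t)=\sum_{k<j}\omega_k(t)h_kh_k^\top,\qquad h_k=\tilde H_{Pk}. \tag{B.4}$$
This implies $h_k^\top S_{PP}(t)^{-1}h_k\lesssim_j1/\omega_k(t)$, and so
$$|h_k^\top(\beta_j(t+1)-\beta_j(t))|\lesssim_je^{(\lambda_k-\lambda_j)t/2}. \tag{B.5}$$
Let $F=\operatorname{span}\{h_k:k\in L_j,\ k<j\}$. By (B.5), the orthogonal projection $\Pi_F\beta_j(t)$ converges almost surely. Define
$$\tilde\beta_j=\lim_t\Pi_F\beta_j(t)+\Pi_{F^\perp}g_j'.$$
Given $\mathcal G_{j-1}$ and the sequence $\chi_j$, Proposition 3.1 yields
$$\beta_j(T)\sim\mathcal N(\beta_j^\star,V(T)),\qquad V(T)=\sum_{t<T}\omega_j(t)S_{PP}(t)^{-1}. \tag{B.6}$$
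The matrices $V(T)$ increase and are positive definite for $T\ge1$. Thus $\tilde\beta_j$ is conditionally a nondegenerate Gaussian vector, which preserves the existence of a joint density.

**Step 3: closing the induction.** Apply (B.2) to (B.5), using the tail sum when $k\in L_j$ and the initial sum otherwise. For every $k<j$, we get
$$|h_k^\top(\beta_j(t)-\tilde\beta_j)|\lesssim_je^{(\lambda_k-\lambda_j)t/2}.$$
Writing $\|x\|_Q^2=x^\top Qx$, we conclude that $\|\beta_j(t)-\tilde\beta_j\|^2_{\tilde\Sigma(t)}\lesssim_j\omega_j(t)$. For $x$ supported on $[j-1]$ and $x_j\in\mathbb R$,
$$\|x+x_je_j\|^2_{\Sigma(t)}=\|x+x_j\beta_j(t)\|^2_{\Sigma(t)}+x_j^2\omega_j(t).$$
The same identity holds with tildes on $\Sigma$ and $\beta_j$. The triangle inequality and the induction hypothesis now give both directions of (B.3).

If all rates are positive, (B.3) with $j=d$ shows that $\Sigma(t)$ decays exponentially. Then $\mu(t)$ converges by Proposition 3.1(ii).

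**Step 4: the dichotomy.** Deleting coordinate $i$ lowers the dimension of $F$ exactly when $e_i\in F$. By Lemma A.2, this is almost surely equivalent to the condition in (i). Step 2 therefore proves (i).

If $e_i\notin F$, choose $x\perp F$ with $x_i=1$. By (B.4), $x^\top S_{PP}(t)x\lesssim_{j-1}e^{-\lambda_jt}$. Cauchy–Schwarz gives $(S_{PP}^{-1})_{ii}\ge1/x^\top S_{PP}x$, so for some finite $K$,
$$\omega_j(t)\,(S_{PP}(t)^{-1})_{ii}\ge\exp\{W_j(t)-K\eta_{j-1}(t)\}.$$
By Fatou's lemma, $\liminf_t\eta_{j-1}(t)/\sqrt t<\infty$ almost surely. Choose a $\mathcal G_{j-1}$-measurable sequence $t_r\to\infty$ along which this ratio is bounded. The walk $W_j$ is independent of $\mathcal G_{j-1}$. The central limit theorem and Kolmogorov's zero–one law therefore give $\limsup_rW_j(t_r)/\sqrt{t_r}=\infty$ almost surely. Hence $V(T)_{ii}\to\infty$, and (ii) follows from (B.6). ∎

### B.3 Proofs of Lemma 3.1 and Theorem 3.2

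Let $L=\{k:p_k<|A|\}$. If the lemma fails, Lemma A.1 gives a set $\mathcal C$ with $|\mathcal C|<|A|$ that meets every path from $L$ to $A$. Some vertex has a path to $A$ avoiding $\mathcal C$, because $A\setminus\mathcal C\ne\emptyset$. Let $k$ be the smallest such vertex. A parent of $k$ outside $\mathcal C$ would be a smaller one, so $P_k\subseteq\mathcal C$. Then $k\in L$, a contradiction. This proves the lemma.

Under MLE, it gives $\rho(L_j,P_j)=p_j>\rho(L_j,P_j\setminus\{i\})$ for every edge. Theorem 3.1 yields the three limits. In its proof we now have $F=\mathbb R^{P_j}$ at every vertex, so $B(\infty)=\tilde B$, whose edge coefficients have a joint density. ∎

### B.4 Proof of Proposition 3.2

By Cauchy–Binet, the $r$-th elementary symmetric function of the eigenvalues is
$$\sum_{A'\subseteq A,\ |A'|=|J|=r}\det(H_{A'J}(t))^2\prod_{k\in J}\omega_k(t).$$
It is within a constant factor of the product of the $r$ largest eigenvalues. By Theorem 3.2 and Lemma A.2, each minor either vanishes identically or has a nonzero limit. The decay rate is therefore the minimum of $\sum_{k\in J}\ell(p_k)$ over independent sets of size $r$. By Lemma A.3, this is $\ell(q_1)+\dots+\ell(q_r)$, and successive differences give the rates.

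Lemma 3.1, applied to an $r$-element subset of $A$, gives an independent set of size $r$ with all in-degrees below $r$. Hence $q_r\le r-1$. In the complete graph the in-degrees are distinct, which forces equality. ∎

## C Proofs for Section 4

**Lemma C.1.** *Rank the vertices by decreasing $\omega_k(t)$. Jointly with $(B(\infty),\mu(\infty))$, this ranking converges in law to an independent ordering by increasing in-degree with uniform tie-breaking. Moreover, $|\log(\omega_i(t)/\omega_k(t))|\to\infty$ in probability for $i\ne k$.*

*Proof.* Let $s=\lfloor\sqrt t\rfloor$. The vector $W(t)-W(s)$ is independent of $(B(s),\mu(s))$, and $W(s)/\sqrt t\to0$. Hence $W(t)/\sqrt t$ converges, jointly with the terminal parameters, to a Gaussian vector independent of them. Its coordinates are independent and nondegenerate, and vertices of equal in-degree have equal variances. Vertices of different in-degree are separated by their linear drifts. ∎

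### C.1 Proof of Theorem 4.1

For large $t$, the nonsingular square matrices $H_{AJ}(t)$ are exactly those indexed by bases. Define $b^J(t)$ from $H(t)$ as in Section 4.1, so that $b^J(t)\to b^J$. Apply Cramer's rule to $\Sigma_{AA}b=\Sigma_{Ay}$ and expand both determinants by Cauchy–Binet. This gives
$$b(t)=\sum_{J\text{ basis}}\pi_J(t)\,b^J(t),\qquad \pi_J(t)\propto\det(H_{AJ}(t))^2\prod_{k\in J}\omega_k(t),$$
where the weights sum to one and the determinants have nonzero limits.

(i) The weight of a basis that is not cheapest tends to zero. This gives the convex hull statement, and boundedness of the risk follows from (2.1). For a cheapest $J$, consider the event that $W_k(t)>\sqrt t$ for all $k\in J$ and $W_k(t)<-\sqrt t$ for all $k\notin J$. Its probability has a positive limit, so by the Hewitt–Savage law it occurs infinitely often almost surely. Along those times, $\pi_J(t)\to1$.

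(ii) By (i), $b(t)$ converges if and only if all cheapest bases give the same slope. Equivalently, some $b$ solves $b^\top H_{AU}(\infty)=H_{yU}(\infty)$. Since $H_{AU}(\infty)$ has rank $|A|$, Lemma A.2 turns this into the stated condition.

(iii) Let $J_t$ be the greedy basis for the ranking by decreasing $\omega_k(t)$. By Lemma A.3, its sorted variances dominate those of any other basis term by term. At least one of these comparisons involves distinct vertices. Lemma C.1 then gives $\pi_{J_t}(t)\to1$ in probability and identifies the limit law.

It remains to check the description of $U$. Put $L=\{i:p_i<p_k\}$. If $k$ increases the rank of $L$, then the greedy rule keeps $k$ when ties are broken in its favor. Conversely, every cheapest basis contains $\rho(L,A)$ elements of $L$, so it cannot also contain a vertex $k$ spanned by $L$. ∎

### C.2 Proof of Theorem 4.2

With $u_j(t)=e_j-\beta_j(t)$,
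$$w(t)=\sum_j\frac{u_j(t)^\top\mu(t)}{\omega_j(t)}\,u_j(t). \tag{C.1}$$
Given $\mathcal G_d$, the variable $u_j^\top\mu(\infty)$ is $\mathcal N(a_j,s_j^2)$, so it is almost surely nonzero. By Lemma C.1, the direction of $w(t)$ converges in law to that of $\operatorname{sign}(u_j^\top\mu(\infty))\,u_j$, where $j$ is an independent uniform element of $\mathcal M$.

Suppose $a_j\neq0$. Given $\mathcal G_d$, this sign agrees with that of $a_j$ with probability $\Phi(|a_j|/s_j)$. By (2.2), the risk is then $\Phi(-|a_j|/\tau_j)$, and otherwise it is $\Phi(|a_j|/\tau_j)$. If $a_j=0$, the risk is $1/2$. Averaging gives the formula.

Since $\beta_j(\infty)$ has a density, $a_j=\mu_j^\star-\beta_j(\infty)^\top\mu^\star_{P_j}$ is almost surely nonzero unless $\mu^\star$ vanishes on $P_j\cup\{j\}$. This proves the characterization.

Finally, suppose that $\mu^\star$ vanishes on all these sets. The vectors $u_j$ are linearly independent, so (C.1) shows that $\|w(t)\|$ is eventually at least a positive random multiple of $\max_j\omega_j(t)^{-1}$. Only the terms with $j\notin\mathcal M$ contribute to $w(t)^\top\mu^\star$, and they are exponentially smaller. Hence $\mathcal R(t)\to1/2$. ∎

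## D Proofs for Section 5

Both standardized errors are Gaussian scale mixtures. For $\mathsf B_j(v)$, set $p=p_j$ and
$$z_t=\omega_j(t)\,v^\top\Sigma_{PP}(t)^{-1}v,\qquad \kappa_t=\frac{v^\top S_{PP}(t)^{-1}v}{v^\top\Sigma_{PP}(t)^{-1}v}.$$
Given the earlier generations, $1/\kappa_t\sim\chi^2_{n-p}$ by Lemma A.4. For $\mathsf M(v)$, set $z_t=v^\top\Sigma(t)v$ and $\kappa_t=1/n$. In either case, Proposition 3.1 shows that the error has the law of
$$N\Big(\sum_{t\ge0}\kappa_tz_t/z_0\Big)^{1/2}, \tag{D.1}$$
with $N$ independent of the sum.

### D.1 Proof of Proposition 5.1

For the complete graph, $\Sigma(t+1)=S(t)/n$, so $z_{t+1}=z_t\chi_j(t)\kappa_t$. The variables $\chi_j(t)\sim\chi^2_k$ and $1/\kappa_t\sim\chi^2_{k+1}$ are all independent, where $k=n-1-p$.

Let $Q\sim1/\chi_1^2$ be independent of them. Then $(1+\chi_j(t)Q)^{-1}$ is $\operatorname{Beta}(1/2,k/2)$, and its product with an independent $\chi^2_{k+1}$ variable is $\chi_1^2$. Thus $\kappa_t(1+\chi_j(t)Q)\overset d=Q$. Iterating gives
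$$\sum_{t<T}\kappa_tz_t+z_TQ\overset d=z_0Q.$$
Since $\mathbb E\log\chi_k^2<\mathbb E\log\chi^2_{k+1}$, we have $z_T\to0$ almost surely. So (D.1) has the law of $N\sqrt Q$, which is standard Cauchy. ∎

### D.2 Comparison over one generation

In the rest of this appendix, a random quantity is $\mathcal O(n^{-a})$ if, for each fixed $k$ and all large $n$, its $L^k$ norm given the earlier generations is at most $Kn^{-a}$. The constant and the threshold for $n$ depend only on $k$ and $d$. Let $\mathbb E_t$ denote the corresponding conditional expectation.

**Lemma D.1.** *For $A\subseteq[d]$, let $R=\Sigma_{AA}(t)^{-1/2}\Sigma_{AA}(t+1)\Sigma_{AA}(t)^{-1/2}-I$. Then $R=\mathcal O(n^{-1/2})$ and $(I+R)^{-1}=\mathcal O(1)$. In any orthonormal basis determined by the earlier generations, and up to errors $\mathcal O(n^{-1/2})$,*
$$n\,\mathbb E_tR=-I,\qquad n\,\mathbb E_tR_{11}^2\le2,\qquad n\,\mathbb E_tR_{1k}^2\le1\quad(k\ne1).$$

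*Proof.* Use (B.1) and put $M=\mathcal E^\top\mathcal E/n$. Then $M-I=\mathcal O(n^{-1/2})$ and $M^{-1}=\mathcal O(1)$.

Let the columns of $O_j$ be an orthonormal basis for the span of the rows of $C$ indexed by $P_j$. This span lies in $\operatorname{span}(e_1,\dots,e_{j-1})$. The matrix $\Delta=D(t)^{-1/2}(B(t+1)-B(t))C$ is strictly lower triangular. Its $j$-th row is the transpose of
$$\delta_j=O_j(O_j^\top MO_j)^{-1}O_j^\top Me_j=O_jO_j^\top(M-I)e_j+\mathcal O(n^{-1}).$$
Let $\Lambda=\operatorname{diag}(\chi_j(t)/n-1)$, so that $\Lambda_{jj}=M_{jj}-1+\mathcal O(n^{-1})$. Since $(I-B(t+1))C=D(t)^{1/2}(I-\Delta)$,
$$I+\Xi:=C^{-1}\Sigma(t+1)C^{-\top}=(I-\Delta)^{-1}(I+\Lambda)(I-\Delta)^{-\top}.$$
The current parameters enter only through the orthonormal matrices $O_j$, so all estimates are uniform. As $\Delta$ is nilpotent, $(I+\Xi)^{\pm1}=\mathcal O(1)$ and
$$\Xi=\Lambda+\Delta+\Delta^\top+\Delta\Delta^\top+\Delta^2+(\Delta^2)^\top+\Delta\Lambda+\Lambda\Delta^\top+\mathcal O(n^{-3/2}).$$

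Given also $\varepsilon_1(t),\dots,\varepsilon_{j-1}(t)$, the vector $\delta_j$ is centered, while $\delta_k$ and $\Lambda_{kk}$ are known for $k<j$. Hence $\Delta$, $\Delta^2$, $\Delta\Lambda$ and the off-diagonal part of $\Delta\Delta^\top$ have mean zero. Moreover,
$$\mathbb E_t\Lambda_{jj}=-\frac{p_j+1}n,\qquad \mathbb E_t\|\delta_j\|^2=\frac{p_j}{n-2-p_j}.$$
The in-degrees cancel to first order, leaving $\mathbb E_t\Xi=-I/n+\mathcal O(n^{-3/2})$.

Next, $\Xi=\Pi(M-I)+\mathcal O(n^{-1})$. Here $\Pi$ is the Frobenius-orthogonal projection onto the span of the matrices $e_je_j^\top$ and $e_jx^\top+xe_j^\top$, with $j\in[d]$ and $x$ in the range of $O_j$. For symmetric $T$ of bounded norm, $n\,\mathbb E_t\langle T,M-I\rangle^2=2\|T\|_F^2+\mathcal O(n^{-1})$. Therefore
$$n\,\mathbb E_t\langle T,\Xi\rangle^2=2\|\Pi T\|_F^2+\mathcal O(n^{-1/2})\le2\|T\|_F^2+\mathcal O(n^{-1/2}).$$
Finally, $R=O^\top\Xi O$, where $O=C_{A[d]}^\top\Sigma_{AA}(t)^{-1/2}$ has orthonormal columns. The variance bounds follow by taking $T=oo^\top$ and $T=(oo'^\top+o'o^\top)/2$ for orthonormal $o,o'$. ∎

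### D.3 Comparison over all generations

**Lemma D.2.** *Fix $\nu>0$, $\gamma\in\{0,1\}$ and $s>0$ with $\gamma\le s<\alpha\le2$. Put $\xi=\log(z_{t+1}/z_t)$. Suppose that, uniformly in $t$,*
$$\xi=\mathcal O(n^{-1/2}),\qquad e^{|\xi|}=\mathcal O(1),\qquad n\kappa_t-1=\mathcal O(n^{-1/2}),$$
*and that, up to errors $\mathcal O(n^{-1/2})$,*
$$n\,\mathbb E_t\xi^2\le2\nu,\qquad n\,\mathbb E_t[\xi+\gamma\xi^2/2]\le-\nu(\alpha-\gamma).$$
*Then, uniformly, $\mathbb E(\sum_t\kappa_tz_t/z_0)^s\le\mathbb E(\nu\Gamma_\alpha)^{-s}+o(1)$ as $n\to\infty$.*

*Proof.* Fix $\alpha'\in(s,\alpha)$ and an independent variable $\Gamma=\Gamma_{\alpha'}$. Set
$$f(a,z)=\mathbb E\big(a+z/(\nu\Gamma)\big)^s,\qquad a_t=\sum_{u<t}\kappa_uz_u.$$
We show that $f(a_t,z_t)$ is a supermartingale for large $n$.

Condition on $\Gamma$ and on the earlier generations, and let $\varphi(x)=(a_t+z_te^x/(\nu\Gamma))^s$. One generation replaces $\varphi(0)$ by $\varphi(\zeta)$, where
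$$\zeta=\xi+\log(1+\nu\Gamma\kappa_te^{-\xi})=\xi+\frac{\nu\Gamma}n+(1+\nu\Gamma)^2\,\mathcal O(n^{-3/2}).$$
Also $e^{|\zeta|}\le e^{|\xi|}(1+\nu\Gamma\kappa_te^{-\xi})$.

With $\theta=z_te^x/(\nu\Gamma a_t+z_te^x)\in(0,1]$, differentiation gives
$$\varphi'=s\theta\varphi,\qquad \varphi''=\{1+(s-1)\theta\}\varphi',\qquad |\varphi'''|\le5\varphi'.$$
Thus $\gamma\varphi'\le\varphi''\le2\varphi'$, and $|\varphi'''(x)|\le5e^{2|x|}\varphi'(0)$.

From now on derivatives are evaluated at zero. Write the quadratic Taylor polynomial as
$$\zeta\varphi'+\tfrac12\zeta^2\varphi''=(\zeta+\gamma\zeta^2/2)\varphi'+\tfrac12\zeta^2(\varphi''-\gamma\varphi').$$
Both $\varphi'$ and $\varphi''-\gamma\varphi'$ are nonnegative. The hypotheses therefore yield a constant $K$ with
$$n\,\mathbb E_t[\varphi(\zeta)-\varphi(0)\mid\Gamma]\le\nu\{\varphi''+(\Gamma-\alpha)\varphi'\}+Kn^{-1/2}(1+\Gamma)^K\varphi'. \tag{D.2}$$

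We now average over $\Gamma$. We have $\Gamma\,\partial_\Gamma\varphi'=-\varphi''$. Integration by parts against the gamma density gives
$$\mathbb E_\Gamma[\varphi''+(\Gamma-\alpha')\varphi']=0,$$
where the boundary term at zero vanishes because $s<\alpha'$. Since $\varphi'$ decreases in $\Gamma$, Chebyshev's association inequality gives $\mathbb E_\Gamma[(1+\Gamma)^K\varphi']\le\mathbb E(1+\Gamma)^K\,\mathbb E_\Gamma\varphi'$. The average of the right side of (D.2) is thus at most
$$\{-\nu(\alpha-\alpha')+K'n^{-1/2}\}\,\mathbb E_\Gamma\varphi',$$
which is negative for large $n$.

It follows that $\mathbb Ea_T^s\le f(0,z_0)=z_0^s\,\mathbb E(\nu\Gamma_{\alpha'})^{-s}$. Let $T\to\infty$, then $n\to\infty$, and finally $\alpha'\uparrow\alpha$. ∎

### D.4 Proof of Theorem 5.1

**Coefficients.** Apply Lemma D.1 with $A=P$ and with first basis vector parallel to $\Sigma_{PP}(t)^{-1/2}v$. Then
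$$\xi=\log\frac{\chi_j(t)}n+\log\big[(I+R)^{-1}\big]_{11}=\log\frac{\chi_j(t)}n-R_{11}+\frac12R_{11}^2+\sum_{k=2}^pR_{1k}^2+\mathcal O(n^{-3/2}).$$
The expansion is Taylor's formula on $\{\|R\|\le1/2\}$. The complement has probability smaller than every power of $n$, and the bounds on $(I+R)^{\pm1}$ control its contribution.

Given the earlier generations, $\log(\chi_j(t)/n)$ is independent of $R$. It has mean $-(p+2)/n+O(n^{-2})$ and variance $2/n+O(n^{-2})$. Up to $\mathcal O(n^{-1/2})$, we obtain
$$n\,\mathbb E_t\xi\le-(p+2)+1+1+(p-1)=-1,\qquad n\,\mathbb E_t\xi^2\le4.$$
The remaining hypotheses of Lemma D.2 follow from Lemma D.1 and chi-square moments. The lemma applies with $(\nu,\gamma,\alpha)=(2,0,1/2)$ and $s=r/2$. By (D.1), the limit superior is at most $\mathbb E|N/\sqrt{2\Gamma_{1/2}}|^r=1/\cos(\pi r/2)$. Proposition 5.1 gives equality.

**Mean.** Take $A=[d]$, with first basis vector parallel to $\Sigma(t)^{1/2}v$. Now $\xi=\log(1+R_{11})$, so $\xi+\xi^2/2=R_{11}+\mathcal O(n^{-3/2})$. Lemma D.2 applies with $(\nu,\gamma,\alpha)=(1,1,2)$ and gives the upper bound. The matching lower bound follows from the weak limit for the complete graph quoted in Section 5 and Fatou's lemma. ∎

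### D.5 Proof of Corollary 5.1

Let $P=P_j$, $p=p_j$ and $m=\mu(\infty)-\mu^\star$. Define
$$x=\frac{(\Sigma_{PP}^\star)^{1/2}(\beta_j(\infty)-\beta_j^\star)}{\sqrt{\omega_j^\star}},\qquad h=(\Sigma_{PP}^\star)^{-1/2}m_P,\qquad h_0=\frac{(e_j-\beta_j^\star)^\top m}{\sqrt{\omega_j^\star}}.$$
By (2.1) and Cauchy–Schwarz,
$$\mathcal L_{j|P}(\infty)/\omega_j^\star=1+\|x\|^2+(h_0-x^\top h)^2\le(1+\|x\|^2)(1+h_0^2+\|h\|^2).$$
The variable $h_0$ and each coordinate of $h$ have the form $\mathsf M(v)$. By Theorem 5.1 with $r=2$, the second factor has mean at most $Kp$ for large $n$.

Each projection of $x$ on a unit vector has the form $\mathsf B_j(v)$. For an independent $g\sim\mathcal N(0,I_p)$, Theorem 5.1 with $r=2/3$ gives
$$\mathbb E\|x\|^{2/3}=\frac{\mathbb E|g^\top x|^{2/3}}{\mathbb E|N|^{2/3}}\le K\,\mathbb E\|g\|^{2/3}\le Kp^{1/3}.$$
Hölder's inequality with exponents $4/3$ and $4$ now yields $\mathbb E(\mathcal L_{j|P}(\infty)/\omega_j^\star)^{1/4}\le K\sqrt p$, with $K$ absolute. Markov's inequality completes the proof. ∎
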